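# Near Optimality of One-Step Look-Ahead Recommendations: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Besbes, Gur and Zeevi (2016) compare one-step look-ahead content recommendations with optimal ones in a logit model. The model has one link per page, unit click values, a fixed reader type, and a fixed set of articles whose clickability–engageability tradeoff is measured by $\varepsilon\in[0,1]$. They state a lower bound on the performance ratio that is at most $e^{-2\varepsilon}$ and, for $\varepsilon>0$, decays geometrically with the horizon. We give a short, self-contained proof of this result under the same assumptions. The proof is one backward induction, in which the look-ahead choice is compared with a single myopic choice. It gives the stronger ratio $1-p(1-e^{-\varepsilon})\ge e^{-\varepsilon}$ for every horizon, where $p$ is the largest click probability. It also avoids an intermediate inequality, used in the April 2015 version of the original proof, that does not hold in general.

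KEYWORDS: content recommendation, look-ahead policies, logit model, dynamic programming, performance guarantees.

## 1 Introduction

### 1.1 Background and motivation

A recommended article has two roles. It is first a link that the reader may follow, and then the page on which the next link is shown. Besbes, Gur and Zeevi (2016), henceforth BGZ, attach a parameter to each role: *clickability* to the first and *engageability* to the second. They show that planning a whole visit optimally is NP-hard, and that maximizing only the next click can be arbitrarily poor. These two negative results motivate the one-step look-ahead policy, which maximizes the expected number of clicks on the current and the next recommendation.

**The guarantee.** The main theoretical support for this policy is Proposition 3 of BGZ. In the single-link logit model recalled in §2, with horizon $T$, tradeoff parameter $\varepsilon$, and click probabilities at most $\bar p$, it states that

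$$
\frac{V_1^{one}(x_0)}{V_1^*(x_0)}\;\ge\; e^{-2\varepsilon}\left(\frac{1+e^{-2\varepsilon}\bar p}{1+\bar p}\right)^{T-1}. \tag{1}
$$

The numerator and denominator are the expected numbers of clicks under the look-ahead and optimal policies, starting from article $x_0$.

**Main questions.** Which property of the look-ahead rule is responsible for (1)? Must the guarantee deteriorate as the horizon grows?

### 1.2 Main contributions

**A simpler proof.** We derive (1) from two facts that hold by definition. A look-ahead choice is at least as good as a myopic choice over two steps, and it is no better over one step. A linear combination of these two inequalities closes an induction over the entire visit.

The original argument locates the policy's choices on an efficient frontier, appeals to monotonicity of its value in the article parameters, and combines two estimates of logit ratios. The present proof uses none of these steps, and needs no information on where the look-ahead choices lie.

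**A bound for all horizons.** In the same model, the induction gives the ratio $1-p(1-e^{-\varepsilon})$, where $p\le\bar p$ is the largest click probability. This is at least $e^{-\varepsilon}$, so (1) follows without any work on its horizon-dependent factor.

### 1.3 Relation to literature

**Content recommendations.** The model, the policy and statement (1) are due to BGZ, and we know of no proof of (1) other than theirs. We refer throughout to their manuscript dated April 7, 2015, and have not checked the journal's supplement. We keep their plan of bounding the two values separately. Our upper bound is their comparison with an ideal article, evaluated as a geometric sum. The difference lies in the lower bound, where their intermediate inequality fails (see Appendix A). Geometric sums of click probabilities are standard in models where a missed click ends the visit; see, e.g., Ben-Porat et al. (2022).

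**Look-ahead and rollout.** Bounding a policy by inductive comparison with a base policy is the familiar improvement argument for rollout algorithms (Bertsekas et al. 1997), and our induction has that form. The rollout result does not apply directly, since rollout evaluates the base policy over the whole remaining horizon, while the policy of BGZ evaluates one further step. The identity in (B-2) bridges this difference. For general bounds on rolling-horizon and approximate dynamic programming schemes, see Alden and Smith (1992) and Liu et al. (2014). Our proof invokes no result from these papers.

**Structure of the paper.** The model is given in §2 and the result in §3, followed by concluding remarks in §4. Appendix A discusses the original argument. Appendix B contains the complete proof.

## 2 The content recommendation problem

We work in the setting of Proposition 3 of BGZ.

**Articles and clicks.** An article is a pair $x=(\gamma_x,\beta_x)$, consisting of its clickability and its engageability. For a given $\varepsilon\in[0,1]$, the articles available at every epoch are

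$$
\mathcal X=\{(\gamma,\beta)\in[-1,1]^2:\ \gamma+\beta\le 2-\varepsilon\}.
$$

At each epoch $t=1,\dots,T$, a reader at article $x$ is shown one link $y\in\mathcal X$, and follows it with probability

$$
\mathbb P_x(y)=\sigma(c+\beta_x+\gamma_y),\qquad \sigma(v)=\frac{e^v}{1+e^v}.
$$

Otherwise the visit ends. Each click has value one. The constant $c\in\mathbb R$ is arbitrary. In the notation of BGZ it equals $\alpha+\theta_u$, where the reader type $u$ stays fixed during the visit. We suppress $u$ and $\mathcal X$ in the notation.

**Policies.** Let $m(x)=\max_{y\in\mathcal X}\mathbb P_x(y)$. A link that attains this maximum is called *myopic*. Both policies are myopic at the last epoch, so $V_T^*=V_T^{one}=m$. For $t<T$, the optimal value is

$$
V_t^*(x)=\max_{y\in\mathcal X}\ \mathbb P_x(y)\bigl(1+V_{t+1}^*(y)\bigr), \tag{2}
$$

and the one-step look-ahead value is

$$
V_t^{one}(x)=\mathbb P_x(y)\bigl(1+V_{t+1}^{one}(y)\bigr),\qquad\text{where } y\in\arg\max_{y'\in\mathcal X}\ \mathbb P_x(y')\bigl(1+m(y')\bigr). \tag{3}
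$$

The maxima exist by continuity and compactness. Ties in (3) may be broken arbitrarily.

## 3 Near optimality of one-step look-ahead

Let $p=\sigma(c+2)$. This is the largest click probability in the model, attained by the host $(1-\varepsilon,1)$ and the link $(1,1-\varepsilon)$.

**Proposition 1 (Near optimality for every horizon)** *In the model of §2, for every $\varepsilon\in[0,1]$, $c\in\mathbb R$, $T\ge1$ and $x_0\in\mathcal X$, and for any tie-breaking in (3),*

$$
\frac{V_1^{one}(x_0)}{V_1^*(x_0)}\;\ge\;1-p\,(1-e^{-\varepsilon})\;\ge\;e^{-\varepsilon}.
$$

*In particular, (1) holds for every upper bound $\bar p$ on the click probabilities.*

The proof appears in Appendix B. The idea is that the look-ahead policy gives up probability on the first click only if it recovers at least as much on the second. Its choice therefore remains at least as good as the myopic one when the second click receives any weight $s\ge1$. In the induction, the rest of the visit enters as just such a weight.

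**Discussion.** By Proposition 1, the relative loss is at most $p\varepsilon$, uniformly in $T$. The policy is thus nearly optimal if *either* the click probabilities or the tradeoff are small. For example, when $p=\bar p=0.1$, $\varepsilon=0.5$ and $T=10$, bound (1) guarantees about 22% of the optimal value, and Proposition 1 guarantees 96%.

## 4 Concluding remarks

The lower bound in the proof is exactly the value of always recommending the myopic article $(1,1-\varepsilon)$. That policy therefore satisfies Proposition 1 as well, so neither (1) nor its strengthening shows a strict advantage of look-ahead over well-chosen myopic recommendations.

Like the original proposition, our result assumes a single link per page and that articles remain available after being read. We make no claim for the general recommendation problem of BGZ, in which read articles are removed.

## References

- Alden, J. M. and R. L. Smith (1992). Rolling horizon procedures in nonhomogeneous Markov decision processes. *Operations Research* 40, S183–S194.
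- Ben-Porat, O., L. Cohen, L. Leqi, Z. C. Lipton, and Y. Mansour (2022). Modeling attrition in recommender systems with departing bandits. arXiv:2203.13423.
- Bertsekas, D. P., J. N. Tsitsiklis, and C. Wu (1997). Rollout algorithms for combinatorial optimization. *Journal of Heuristics* 3, 245–262.
- Besbes, O., Y. Gur, and A. Zeevi (2016). Optimization in online content recommendation services: Beyond click-through rates. *Manufacturing & Service Operations Management* 18, 15–33. Manuscript version of April 7, 2015.
- Liu, Y., E. K. P. Chong, A. Pezeshki, and B. Moran (2014). Guaranteed bounds for general approximate dynamic programming. arXiv:1403.5554.

## A Auxiliary analysis

This appendix is not needed for the proof. With $y_\varepsilon=(1-\varepsilon,1-\varepsilon)$, the argument in the April 2015 manuscript uses the inequality

$$
V_1^{one}(x_0)\ \ge\ \mathbb P_{x_0}(y_\varepsilon)\bigl(1+\mathbb P_{y_\varepsilon}(y_\varepsilon)\bigr)^{T-1}.
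$$

This cannot hold for all $T$, since the right side grows exponentially and a visit has at most $T$ clicks. For a small counterexample, take $\varepsilon=0$, $c=-2$, $x_0=(1,1)$ and $T=3$. The policy always recommends $(1,1)$, which is clicked with probability $1/2$. The left side is then $7/8$ and the right side is $9/8$. The error affects only the argument: by Proposition 1, statement (1) is correct.

## B Proofs

**Proof of Proposition 1.** The article $z=(1,1-\varepsilon)\in\mathcal X$ has the largest clickability, so $m(x)=\mathbb P_x(z)\le p$ for every $x\in\mathcal X$. Put $q=m(z)=\sigma(c+2-\varepsilon)$ and $S_t(r)=1+r+\dots+r^{T-t}$. We show by backward induction on $t$ that, for all $x\in\mathcal X$,

$$
V_t^*(x)\le m(x)\,S_t(p)\qquad\text{and}\qquad V_t^{one}(x)\ge m(x)\,S_t(q). \tag{B-1}
$$

Both are equalities at $t=T$. Let $t<T$, and assume (B-1) at $t+1$. By (2) and $m\le p$,

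$$
V_t^*(x)\le m(x)\bigl(1+p\,S_{t+1}(p)\bigr)=m(x)\,S_t(p).
$$

Next, let $y$ be the look-ahead choice at $x$, and put $s=S_{t+1}(q)\ge1$. Then

$$
\begin{aligned}
V_t^{one}(x)&\overset{(a)}{\ge}\mathbb P_x(y)\bigl(1+s\,m(y)\bigr)\\
&=s\,\mathbb P_x(y)\bigl(1+m(y)\bigr)-(s-1)\,\mathbb P_x(y)\\
&\overset{(b)}{\ge}s\,m(x)(1+q)-(s-1)\,m(x)\\
&=m(x)(1+qs)=m(x)\,S_t(q).
\end{aligned}\tag{B-2}
$$

Here (a) is the induction hypothesis. Inequality (b) holds because $y$ scores at least as well as $z$ in the maximization in (3), and $\mathbb P_x(y)\le m(x)$. This proves (B-1).

Since $m(x_0)>0$ and $0<q\le p<1$, taking $t=1$ gives

$$
\frac{V_1^{one}(x_0)}{V_1^*(x_0)}
\ \ge\ \frac{1-q^T}{1-p^T}\cdot\frac{1-p}{1-q}
\ \ge\ \frac{1-p}{1-q}
\ =\ \frac{1+e^{c+2-\varepsilon}}{1+e^{c+2}}
\ =\ 1-p\,(1-e^{-\varepsilon})
\ \ge\ e^{-\varepsilon}.
$$

The right side of (1) is at most $e^{-2\varepsilon}\le e^{-\varepsilon}$, so (1) follows. ■
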